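# Limits to Extending the Convergence Domain of the Secant Method in Banach and Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The classical semilocal criterion for the Secant method requires the first iterate to lie in a ball around one starting point. We find how far this ball can be enlarged with no new information on the operator. Let $p$ be the Lipschitz constant of the divided differences, $a<1/p$ the distance between the starting points, and $b,c$ their distances to the first iterate. In Banach spaces, for symmetric divided differences, the best criterion in these terms is $2p(b+c)\le 1+p^2(b-c)^2$. In real Hilbert spaces, for $pa$ below an absolute constant, the method converges if $2p(b+c)\le 1+p^2a^2-Cp^4a^4$, with $C$ absolute. In dimension at least four, the order of the last term cannot be improved. For quadratic operators with midpoint divided differences, and the same range of $pa$, that term disappears: in dimension at least three, the convergence domain is exactly an ellipsoid with foci at the starting points. In infinite-dimensional Hilbert space we also find the exact solvability domains for all $pa<1$.

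## 1. Introduction

Let $X,Y$ be real Banach spaces, $\Omega\subset X$ an open set and $F:\Omega\to Y$. The equation

$$F(x)=0 \tag{1}$$

is often solved by the Secant method

$$x_{n+1}=x_n-[x_n,x_{n-1};F]^{-1}F(x_n),\qquad n=0,1,\dots \tag{2}$$

We say that the method *converges* if all these inverses exist, the iterates stay in $\Omega$, and they tend to a solution of (1). The first step produces a triangle with sides

$$a=\|x_0-x_{-1}\|,\qquad b=\|x_1-x_{-1}\|,\qquad c=\|x_1-x_0\|.$$

Kantorovich-type theorems for (2) were proved by Schmidt [2], Potra [3], Potra and Pták [4] and others. If $p$ is the Lipschitz constant of the divided differences and $pa<1$, the standard criterion is

$$4pc\le(1-pa)^2. \tag{3}$$

Scalar quadratic polynomials show that it is optimal in terms of $p,a,c$. Later work therefore refines the constant $p$. Center-Lipschitz constants are used in [5,6]. Argyros, Shakhno and Yarmola [1] compute $p$ on a restricted domain, and also treat Lipschitz divided differences of the second order. For a scalar quadratic polynomial all the first-order constants coincide, so these refinements cannot go beyond (3) when the constants are equal.

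We keep $p$ fixed and ask for the set of all positions of $x_1$ that guarantee convergence. We call it the convergence domain. Criterion (3) describes a ball inside it. Two larger sets will appear, given by

$$2p(b+c)\le1+p^2(b-c)^2 \tag{4}$$

and

$$2p(b+c)\le1+p^2a^2. \tag{5}$$

Both conditions reduce to (3) when $b=a+c$. The second describes an ellipsoid with foci $x_{-1},x_0$.

Section 3 shows that (4) is the exact criterion in Banach spaces for symmetric divided differences. Section 4 finds the exact solvability domains in infinite-dimensional Hilbert space, by constructing polynomial operators of degree two with no zero. These limit every method, not only (2). Section 5 contains the main convergence theorem. In Hilbert spaces, for small $pa$, the Secant method converges under (5) with a margin of order $p^4a^4$, and with no margin for quadratic operators with midpoint divided differences.

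Several tools are borrowed. The sufficiency of (4) is the classical majorant argument [3,7], restarted at $x_1$. Existence in Hilbert spaces rests on a theorem of Browder [8]. The examples combine the norm identity for quaternions with a shift, in the spirit of Kakutani [9]. The comparison curve of Section 5 is a Newton path in the sense of [10].

## 2. Properties of Divided Differences

**Definition 1.** *A divided difference of $F$ assigns to all $x,y\in\Omega$ a bounded linear operator $[x,y;F]:X\to Y$ with $[x,y;F](x-y)=F(x)-F(y)$. It is symmetric if $[x,y;F]=[y,x;F]$.*

Closed balls are denoted by $\overline U(x,r)$. We use the following conditions (C).

$(c_1)$ $x_{-1},x_0\in\Omega$, the operator $A_0=[x_0,x_{-1};F]$ is invertible, and $x_{-1},x_0,x_1$ are distinct.

$(c_2)$ For some $p\in(0,1/a)$ and all $x,y,u,v\in\Omega$,
$$\|A_0^{-1}([x,y;F]-[u,v;F])\|\le p(\|x-u\|+\|y-v\|).$$

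$(c_3)$ $\overline U(\bar x,1/(2p))\subset\Omega$, where $\bar x=(x_{-1}+x_0)/2$.

By $(c_2)$, $F$ is Fréchet differentiable and $F'(x)=[x,x;F]$. Sometimes we add:

(Q) $F$ is a continuous polynomial operator of degree at most two, and $[x,y;F]=F'((x+y)/2)$.

The integral equation in Example 3 of [1] has the structure (Q).

In all proofs we replace $F$ by $x\mapsto pA_0^{-1}F(\bar x+x/p)$. Thus $p=1$, $A_0=I$, $x_0=h$, $x_{-1}=-h$ and $a=2\|h\|<1$. We write

$$F(x)=x-x_1-G(x),\qquad \psi(x)=\|x-h\|+\|x+h\|,\qquad \omega(x)=\|x-h\|\,\|x+h\|.$$

Under (Q), $G(x)=B(x-h,x+h)$ and $[x,y;F]=I-B(x+y,\cdot)$, where $B$ is symmetric bilinear and $\|B\|\le1$.

A Secant step from the pair $(x,y)$ gives the zero of the affine map

$$L_{x,y}(z)=F(x)+[x,y;F](z-x)=F(y)+[x,y;F](z-y).$$

**Lemma 1.** *In this normalization, $(c_1)$ and $(c_2)$ imply, wherever the terms are defined,*

$$\|F(z)-L_{x,y}(z)\|\le\|z-x\|\,\|z-y\|, \tag{6}$$

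$$\|L_{x,y}(z)-L_{u,v}(z)\|\le\|x-u\|\,\|z-y\|+\|y-v\|\,\|z-u\|, \tag{7}$$

$$\|G(x)\|\le\omega(x),\qquad \|I-[x,y;F]\|\le\|x-h\|+\|y+h\|. \tag{8}$$

**Proof.** The difference in (6) equals $([x,z;F]-[x,y;F])(z-x)$. The difference in (7) equals
$$([x,y;F]-[u,y;F])(z-y)+([u,y;F]-[u,v;F])(z-u).$$
Finally, (8) follows from (6) and $(c_2)$, because $L_{h,-h}(x)=x-x_1$ and $[h,-h;F]=I$. □

## 3. Semilocal Convergence of the Secant Method in Banach Spaces

Put $f(t)=p(t+b)(t+c)-t$. Its discriminant is $1+p^2(b-c)^2-2p(b+c)$, so (4) says that $f$ has a real root. Since $p|b-c|<1$, condition (4) is also equivalent to $\sqrt{pb}+\sqrt{pc}\le1$. When it holds, let $t_*>0$ be the smaller root, and let $t_0=-c$, $t_1=0$, $t_2,\dots$ be the Secant sequence for $f$.

**Theorem 1.** *(a) Suppose that $(c_1)$, $(c_2)$ and (4) hold, and that $\overline U(x_1,t_*)\subset\Omega$, which follows from $(c_3)$. If the divided difference is symmetric, then method (2) converges to a solution $x_*$, and*

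$$\|x_n-x_*\|\le t_*-t_n,\qquad n\ge1. \tag{9}$$

*Without symmetry, the same holds if the single operator $[x_1,x_0;F]$ in (2) is replaced by $[x_0,x_1;F]$.*

*(b) Let $p,a,b,c>0$, $pa<1$ and $|b-c|\le a\le b+c$. Some operator on a two-dimensional Banach space has a symmetric divided difference, satisfies (C) with these numbers, attains (9) if (4) holds, and has no zero if (4) fails.*

**Proof.** (a) Since $2t_*\le1-b-c$, every $x\in\overline U(x_1,t_*)$ satisfies $2\|x\|\le\psi(x)\le1$. So $(c_3)$ gives the inclusion.

The function $f$ is convex, positive and decreasing to the left of $t_*$. Hence $t_n$ increases to $t_*$. For $n\ge1$, with $g_n=1-b-c-t_n-t_{n-1}>0$, we have

$$t_{n+1}-t_n=f(t_n)/g_n,\qquad f(t_{n+1})=(t_{n+1}-t_n)(t_{n+1}-t_{n-1}).$$

We show by induction that $\|x_n-x_{n-1}\|\le t_n-t_{n-1}$ and $\|F(x_n)\|\le f(t_n)$. For $n=1$ this holds because $\|F(x_1)\|\le\omega(x_1)=bc$.

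Let $A_1=[x_0,x_1;F]$, and $A_n=[x_n,x_{n-1};F]$ for $n\ge2$. By (8), $\|I-A_1\|\le b=1-g_1$, and for $n\ge2$,

$$\|I-A_n\|\le(c+t_n)+(b+t_{n-1})=1-g_n.$$

The Banach lemma gives $\|x_{n+1}-x_n\|\le f(t_n)/g_n$, and (6) gives $\|F(x_{n+1})\|\le f(t_{n+1})$. Convergence and (9) follow.

(b) On $\mathbb R^2$ with the maximum norm, take

$$F(\xi)=(-f(\xi_1),\xi_2),\qquad[\xi,\eta;F]=\operatorname{diag}(1-b-c-\xi_1-\eta_1,\,1).$$

Let $\sigma=a/(b+c)$, $x_0=(-c,-\sigma c)$ and $x_{-1}=(-b,\sigma b)$. Then $A_0=I$, $x_1=0$, and the triangle has the required sides. If (4) holds, then $x_n=(t_n,0)$ for $n\ge1$. Otherwise $f$ has no real root. □

## 4. Solvability Domains in Hilbert Spaces

In Sections 4 and 5, $X$ is a real Hilbert space. Let

$$E=\{x:\ p(\|x-x_0\|+\|x-x_{-1}\|)\le1\}\subset\overline U(\bar x,1/(2p)),$$

and consider the condition

$$x_1\in E,\qquad\|x-x_1\|\ge p\,\|x-x_0\|\,\|x-x_{-1}\|\quad\text{for all }x\in\partial E. \tag{10}$$

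We use the following case of Browder's theorem [8]. *Let $V\subset X$ be bounded, closed and convex, let $y$ be an interior point of $V$, and let $G:V\to X$ be nonexpansive. If $x-y\ne\tau G(x)$ for all $x\in\partial V$ and $0<\tau<1$, then $x=y+G(x)$ has a solution in $V$.*

**Lemma 2.** *Suppose (C), in normalized form. Let $\|h\|<r\le1/2$, let $G$ be nonexpansive on $\overline U(0,r)$, and let*

$$2\psi(y)\le1+a^2-(1-2r)^2.$$

*Then $x=y+G(x)$ has a solution in $\overline U(0,r)$.*

**Proof.** The hypothesis reads $\psi(y)\le2r-2(r^2-\|h\|^2)$. In particular $\|y\|\le\psi(y)/2<r$.

Suppose that $\|x\|=r$ and $x-y=\tau G(x)$ with $0<\tau<1$. Embed the span of $x$ and $h$ isometrically in $\mathbb C$ so that $x=r$. Let $\varphi_1,\varphi_2$ be the arguments of $x-h$ and $x+h$. The unit vectors $n_1=e^{2i\varphi_1}$ and $n_2=e^{2i\varphi_2}$ lie in this span and satisfy

$$\langle x-h,n_1\rangle+\langle x+h,n_2\rangle=2r,\qquad\|n_1+n_2\|=2|\cos(\varphi_1-\varphi_2)|=\frac{2(r^2-\|h\|^2)}{\omega(x)}.$$

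Since $\|x-y\|\le\tau\omega(x)$ by (8), we get

$$\psi(y)\ge\langle y-h,n_1\rangle+\langle y+h,n_2\rangle\ge2r-2\tau(r^2-\|h\|^2).$$

This contradicts the hypothesis, so Browder's theorem applies. □

**Theorem 2.** *Suppose (C). Equation (1) has a solution if (10) holds. It also has a solution if (Q) and (5) hold.*

**Proof.** By (8), $\|G'(x)\|\le\psi(x)\le1$ on $E$, so $G$ is nonexpansive there. On $\partial E$ we have $\omega>0$. Hence (10) shows that $x_1$ is interior to $E$, and that $\|\tau G(x)\|<\|x-x_1\|$ on $\partial E$ for $0<\tau<1$. Browder's theorem gives the first claim. Under (Q) we have $\|G'(x)\|\le2\|x\|$, and Lemma 2 with $r=1/2$ gives the second. □

Neither condition can be weakened.

**Theorem 3.** *Let $x_{-1},x_0,x_1\in X$ be distinct and let $0<pa<1$.*

*(a) Suppose that (10) fails and $\dim X\ge4$. Then some $F:X\to X$ satisfies (C) with first iterate $x_1$, and method (2) does not converge for it. The divided difference is affine in $(x,y)$. If $\dim X=\infty$, then $F$ can be chosen to have no zero.*

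*(b) Suppose that (5) fails and $\dim X\ge3$. Then the same conclusions hold with an operator satisfying (Q).*

**Proof.** For a real bilinear map $T$ with $\|T\|\le1$, set

$$F(x)=x-x_1-T(x-h,x+h),\qquad[x,y;F]u=u-T(x-h,u)-T(u,y+h). \tag{11}$$

This is a divided difference satisfying (C), with $A_0=I$ and first iterate $x_1$. If $T$ is symmetric, then (Q) holds.

It suffices to define $T$ on a closed subspace $\mathbb C\oplus W$, where $\mathbb C$ stands for a plane containing $h$ and $x_1$. We extend it to $X$ by projecting both arguments onto this subspace. In the plane we use the polynomial

$$Q(z)=z-x_1-\lambda(z^2-h^2)=-\lambda(z-z_1)(z-z_2).$$

(a) *Choice of $\lambda$.* We claim that for some $\lambda$ with $0<|\lambda|<1$, both roots lie outside $E$. If $x_1\notin E$, any small $\lambda\ne0$ will do.

Otherwise some $x\in\partial E$ has $\|x-x_1\|<\omega(x)$. Rotate $x$ about the line $\mathbb Rh$ into a half-plane of $\mathbb C$ containing $x_1$. This preserves $\psi$ and $\omega$ and does not increase $\|x-x_1\|$, so we may assume $x\in\mathbb C$.

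Take $z_1\in\mathbb C\setminus E$ close to $x$, and put $\lambda=(z_1-x_1)/(z_1^2-h^2)\ne0$. As $z_1\to x$, the modulus $|\lambda|$ tends to a number below $1$. Since $|x|\le1/2$, we get $|z_2|\ge1/|\lambda|-|z_1|>1/2$. So $z_2\notin E$.

*Infinite dimension.* Let $W$ be the sum of two copies of complex $\ell^2$, with Hermitian product $(\cdot\,|\,\cdot)$ linear in the first argument. Choose unimodular numbers $\kappa_i,\kappa_i'$ so that the functions

$$\rho_i(z)=\kappa_i(z-h)+\kappa_i'\,\overline{(z+h)}$$

satisfy $\rho_i(z_i)=\psi(z_i)>1$ for $i=1,2$. Let $V$ and $V'$ multiply the $i$-th copy by $\kappa_i$ and $\kappa_i'$. Define

$$T_0((z,v),(\zeta,w))=\big(z\zeta-(V'v\,|\,Vw),\ \ zVw+\bar\zeta V'v\big).$$

In its squared norm the cross terms cancel, which leaves

$$|z\zeta|^2+|(V'v\,|\,Vw)|^2+|z|^2\|w\|^2+|\zeta|^2\|v\|^2.$$

Hence $\|T_0\|\le1$.

Let $S$ act on each copy as the weighted shift $S\mathbf e_n=\frac n{n+1}\mathbf e_{n+1}$, $n\ge1$. Put $T=\Pi T_0$, where

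$$\Pi(z,v)=\big(\lambda z,\ Sv+\delta z(\mathbf e_1,\mathbf e_1)\big),\qquad\delta>0,\quad|\lambda|^2+2\delta^2\le1.$$

Since $(\mathbf e_1,\mathbf e_1)$ is orthogonal to the range of $S$, we have $\|T\|\le1$.

Suppose that $(z,v)$ is a zero of (11), and let $\nu=z^2-h^2-(V'v\,|\,Vv)$. The equation says

$$z-x_1=\lambda\nu,\qquad v^{(i)}_n=\delta\nu\,\rho_i(z)^{n-1}/n\qquad(i=1,2;\ n\ge1).$$

If $\nu=0$, then $v=0$ and $x_1=z=\pm h$, which is excluded. So $\nu\ne0$. Square summability now forces $z$ into the closed set $\Lambda=\{|\rho_1|\le1,\ |\rho_2|\le1\}$, and then $\|v\|^2\le4\delta^2|\nu|^2$. Therefore

$$|z-z_1|\,|z-z_2|=|\nu-(z^2-h^2)|\le\|v\|^2\le4\delta^2|\lambda|^{-2}|z-x_1|^2. \tag{12}$$

The set $\Lambda$ contains neither root. The quotient $|z-z_1||z-z_2|/|z-x_1|^2$ tends to $1$ at infinity, so it has a positive lower bound on $\Lambda\setminus\{x_1\}$. For small $\delta$ this contradicts (12).

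*Dimension at least four.* Take $W=\mathbb C$, unimodular numbers $V,V'$, and $\Pi(z,v)=(\lambda z,\mu v)$ with $0\le\mu\le1$. For $x,y$ in the plane, $[x,y;F]$ is block diagonal. Its block on $W$ is

$$1-\mu\big(V(x-h)+V'\,\overline{(y+h)}\big).$$

As long as they exist, the iterates are those of the Secant method for $Q$. If that method does not converge, we are done. If it converges, its limit lies outside $E$, so $|x_n-h|+|x_{n-1}+h|>1$ for some $n$. We then choose $V,V',\mu$ so that the block vanishes at this step.

(b) Let $z_*$ be a root of $z^2-2x_1z+h^2$ with $|z_*|\ge|h|$. Then $x_1\pm h=(z_*\pm h)^2/(2z_*)$, so

$$\psi(x_1)=|z_*|+|h|^2/|z_*|.$$

The right side increases for $|z_*|\ge|h|$, so the failure of (5) gives $|z_*|>1/2$. Rotate the plane so that $z_*>0$, and take $\lambda=1/(2z_*)<1$. Then $Q(z)=-\lambda(z-z_*)^2$.

Use the construction of (a) with one copy of $\ell^2$ and $V=V'=I$. Restrict $T$ to real sequences and replace its second component by the real part. The resulting map is symmetric and has norm at most $1$.

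A zero now satisfies $z-x_1=\lambda\nu$ and $v_n=\delta(\operatorname{Re}\nu)(2\operatorname{Re}z)^{n-1}/n$. If $\operatorname{Re}\nu=0$, then $v=0$ and $z=z_*$, so $\operatorname{Re}\nu=\operatorname{Re}(z_*^2-h^2)>0$, a contradiction. Otherwise $z$ lies in $\Lambda=\{|2\operatorname{Re}z|\le1\}$, which omits $z_*$. Then (12) again gives a contradiction for small $\delta$.

In dimension at least three, take $W=\mathbb R$. The block on $W$ is $1-\mu\operatorname{Re}(x_n+x_{n-1})$. If the planar iterates tend to $z_*$, a suitable $\mu\in(0,1)$ makes it vanish at some step. □

**Remark 1.** *The divided differences in Theorems 1(b) and 3 are affine. So the second-order divided differences are constant, and their Lipschitz constant is $q=0$. The second-order hypothesis in Theorem 2 of [1] therefore cannot move any of these limits.*

**Remark 2.** *Let $b=c$ and $pa\le\sqrt3/2$. A point of $\partial E$ nearest to $x_1\in E$ is an end of a minor axis, and the right side of the inequality in (10) is largest there. So (10) becomes*

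$$p\|x_1-\bar x\|\le\tfrac12\sqrt{1-p^2a^2}-\tfrac14,$$

*or equivalently*

$$2p(b+c)\le\Big(5-4\sqrt{1-p^2a^2}\Big)^{1/2}=1+p^2a^2-\tfrac14p^4a^4+O(p^6a^6). \tag{13}$$

**Remark 3.** *The example also bears on Kurchatov's method, whose initial operator is $[2x_0-x_{-1},x_{-1};F]$. In (11), take a small $h\ne0$ and a parameter $x_1\perp h$ of norm $1/4-\|h\|^2$. By Remark 2, condition (10) fails, so in infinite dimension $F$ can be chosen with no zero. Start Kurchatov's method from $-h$ and $0$. The initial operator is $I$, and $p=1$, $q=0$, $\|F(0)\|\le1/4$. For $q=0$, the criterion in Theorem 5 of [1] reads $4pc\le1$, and it holds here. So the Lipschitz conditions alone do not make that criterion sufficient. The estimate displayed in its proof treats the divided difference as symmetric.*

## 5. Semilocal Convergence of the Secant Method in Hilbert Spaces

**Theorem 4.** *There is an absolute constant $\gamma>0$ with the following property. Let $X$ be a real Hilbert space, suppose (C), and let $pa\le\gamma$. Then method (2) converges in each of these cases:*

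*(a) $2p(b+c)\le1+p^2a^2-\gamma^{-2}p^4a^4$;*

*(b) (Q) and (5) hold.*

The iterates need not obey a scalar majorant here. Instead we show that they follow a nearly straight curve until their distance to the solution is comparable to the radius of local convergence.

Throughout this section, the constants in $O(\cdot)$ are absolute, and "small" means below a suitable absolute constant. The number $\gamma$ is always small, and it is fixed last.

Put $\beta=\|h\|^2$ in case (a) and $\beta=0$ in case (b). Define

$$d(x)=\tfrac12-(\|x\|^2+\beta)^{1/2},\qquad D=\{x:\ d(x)\ge0\}\subset\Omega.$$

The function $d$ is concave and $1$-Lipschitz. On $D$ we have $\|G'(x)\|\le1-2d(x)$; in case (a) this follows from (8) and the parallelogram law. Integrating along a segment gives, for $x,y\in D$,

$$\|F(x)-F(y)\|\ge(d(x)+d(y))\,\|x-y\|. \tag{14}$$

Comparison with $F'(y)$ and the Banach lemma give

$$\|[x,y;F]^{-1}\|\le\big(2d(y)-\|x-y\|\big)^{-1} \tag{15}$$

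whenever the bracket on the right is positive.

Lemma 2 provides a solution $x_*\in D$, and we write $d_*=d(x_*)$. In case (b), take $r=1/2$. In case (a), take $1-2r=a^2/\gamma$. Then $r\ge1/4$, and on $\overline U(0,r)$ we have $d\ge\frac12-r-2\beta\ge\beta/\gamma$. Thus

$$\beta\le\gamma d_*\ \text{ in both cases},\qquad d_*\ge a^2\ \text{ in case (a)}. \tag{16}$$

When $d_*<1/2$, put

$$j=\frac{x_*}{1/2-d_*}=-\nabla d(x_*),\qquad\ell(\sigma)=x_*-\sigma j,\qquad\varepsilon(\sigma)=\Big(a+\frac{d_*}\sigma\Big)^{1/2}.$$

Note that $\|j\|\le1$.

**Lemma 3.** *Let $\sigma>0$ and $d_*\le\sigma\le1/2$, and put $\eta=4a+2\beta/\sigma\le6\gamma$. There is a point $y(\sigma)\in D$ with*

$$F(y(\sigma))=-4\sigma^2x_1,\qquad d(y(\sigma))\ge(1-\eta)\sigma.$$

*Moreover $\|y(1/2)\|\le a$, and $\|y(\sigma)-y(\sigma')\|\le(1+O(\eta))(\sigma'-\sigma)$ for $\sigma\le\sigma'\le1/2$. If $d_*<1/2$, then*

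$$y(\sigma)=\ell(\sigma)+O(\varepsilon(\sigma)\sigma). \tag{17}$$

**Proof.** By (5) and the convexity of $\psi$,

$$2\psi((1-4\sigma^2)x_1)\le1+a^2-4\sigma^2(1-a)^2.$$

Let $r=\frac12-(1-2a)\sigma\ge a$. The difference $(r^2+\beta)^{1/2}-r$ is at most $2\beta$ if $\sigma\le1/4$, and at most $a/2\le2a\sigma$ otherwise. So $d\ge(1-\eta)\sigma>0$ on $\overline U(0,r)$. Lemma 2 gives $y(\sigma)$ in this ball, and $r=a$ when $\sigma=1/2$.

We have $4\|x_1\|\le2\psi(x_1)\le1+a^2$. Hence (14) gives the bound on $\|y(\sigma)-y(\sigma')\|$. It also gives $\|e\|\le(1+O(\eta))\sigma$ for $e=x_*-y(\sigma)$. By concavity,

$$\langle j,e\rangle\ge d(y(\sigma))-d_*\ge(1-\eta)\sigma-d_*.$$

Expanding the square, $\|e-\sigma j\|^2=O(\eta\sigma^2+d_*\sigma)$. This is (17). □

For a pair of consecutive quantities we mark the older one by "$-$" and the next one by "$+$". For positive $s,s_-$ let $s_+=ss_-/(s+s_-)$. Then

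$$s-s_+=\frac{s^2}{s+s_-},\qquad(s-s_+)(s_--s_+)=s_+^2,\qquad s(s_--s_+)+s_-(s-s_+)=ss_-. \tag{18}$$

The next lemma says that a Secant step does not increase relative perturbations, to first order.

**Lemma 4.** *Let $0<s\le s_-\le3s$, and let $\theta,\epsilon$ be small. Suppose that $y,y_-\in D$, $L_{y,y_-}(z)=0$, and*

$$d(y_-)\ge s_--\epsilon s,\qquad\|y-y_-\|\le s_--s+\epsilon s,\qquad\|z-y\|\le s-s_++\epsilon s.$$

*If $\|x-y\|\le\theta s$ and $\|x_--y_-\|\le\theta s_-$, then $x,x_-\in D$, the operator $[x,x_-;F]$ is invertible, and the Secant step $x_+$ satisfies*

$$\|x_+-z\|\le\theta\,(1+O(\theta+\epsilon))\,s_+.$$

**Proof.** We have $d(x_-)\ge s_--O(\theta+\epsilon)s$ and $\|x-x_-\|\le s_--s+O(\theta+\epsilon)s$. So both points lie in $D$, and (15) gives

$$\|[x,x_-;F]^{-1}\|\le\frac{1+O(\theta+\epsilon)}{s+s_-}.$$

By (7) and (18),

$$\|L_{x,x_-}(z)\|\le\theta s\|z-x_-\|+\theta s_-\|z-y\|\le\theta ss_-(1+O(\theta+\epsilon)).$$

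Finally, $z-x_+=[x,x_-;F]^{-1}L_{x,x_-}(z)$. □

**Lemma 5.** *Let $0<\frac54s\le s_-\le\min\{3s,\frac12\}$, and let $\theta$ and $\varepsilon(s)$ be small. If $\|x-\ell(s)\|\le\theta s$ and $\|x_--\ell(s_-)\|\le\theta s_-$, then the Secant step $x_+$ exists and*

$$\|x_+-\ell(s_+)\|\le\big(\theta+O(\theta^2+\varepsilon(s))\big)s_+.$$

**Proof.** Take $y=y(s)$, $y_-=y(s_-)$ and

$$z=y+\frac{s^2}{s_-^2-s^2}(y-y_-).$$

Since $[y,y_-;F](y-y_-)=4(s_-^2-s^2)x_1$, we have $L_{y,y_-}(z)=0$. By (17) and (18), $z=\ell(s_+)+O(\varepsilon(s)s)$. Apply Lemma 4 with $\epsilon=O(\varepsilon(s))$ and with $\theta+O(\varepsilon(s))$ in place of $\theta$. □

**Lemma 6.** *There is an absolute $\kappa>0$ such that the following holds for every $K\ge2$, once $\gamma$ is small enough in terms of $K$. Suppose that*

$$0<d_*\le s_m\le2Kd_*,\qquad s_m\le s_{m-1}\le\min\{3s_m,\tfrac12\},$$

*and that the iterates satisfy $\|x_i-y(s_i)\|\le\kappa s_i/\log K$ for $i=m-1,m$. Then the method converges to $x_*$.*

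**Proof.** Continue the numbers by $s_{n+1}=s_ns_{n-1}/(s_n+s_{n-1})$, so that $4/3\le s_n/s_{n+1}\le2$. Let $J=O(\log K)$ be the least integer with $(4/3)^{J-1}\ge24K$.

Let $y_n$ be the Secant sequence started from $y_{m-1}=y(s_{m-1})$ and $y_m=y(s_m)$. Consider the bounds

$$d(y_{n-1})\ge s_{n-1}-\epsilon_ns_n,\qquad\|y_n-y_{n-1}\|\le s_{n-1}-s_n+\epsilon_ns_n,\qquad\|F(y_n)\|\le(1+\epsilon_n)s_n^2.$$

By Lemma 3 they hold for $n=m$ with $\epsilon_m=O(\gamma)$. Suppose they hold for some $n$ with $\epsilon_n$ small. Then $d(y_n)\ge(1-2\epsilon_n)s_n$, and (15) and (18) give

$$\|y_{n+1}-y_n\|\le(1+O(\epsilon_n))(s_n-s_{n+1}).$$

So $y_{n+1}\in D$, and (6) and (18) give $\|F(y_{n+1})\|\le(1+O(\epsilon_n))s_{n+1}^2$. The bounds thus hold for $n+1$ with $\epsilon_{n+1}=O(\epsilon_n)$.

Put $\theta=\kappa/\log K$. For $\gamma$ small in terms of $K$, we have $\epsilon_n\le\theta$ for all $n\le m+J$. By Lemma 4, each step multiplies the bound on $\|x_n-y_n\|/s_n$ by $1+O(\theta)$, as long as that bound is at most $2\theta$. For small $\kappa$, the product of $J$ such factors is at most $2$. Hence $\|x_n-y_n\|\le s_n$ for $m\le n\le m+J$.

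By (14), $\|y_n-x_*\|\le2s_n$. So for $n=m+J-1$ and $n=m+J$,

$$\|x_n-x_*\|\le3s_n\le d_*/4.$$

Whenever two consecutive errors are at most $d_*/4$, (6) and (15) give

$$\|x_{n+1}-x_*\|\le\|x_n-x_*\|\,\|x_{n-1}-x_*\|/d_*.$$

Convergence follows. □

**Proof of Theorem 4.** We choose a large absolute constant $K$, and then $\gamma$ small in terms of $K$.

*Step 1: following the line $\ell$.* Let $s_{-1}=s_0=1/2$ and $s_{n+1}=s_ns_{n-1}/(s_n+s_{n-1})$. Then $s_1=1/4$, and $3/2\le s_{n-1}/s_n\le2$ for $n\ge1$.

If $Kd_*>1/4$, Lemma 6 applies with $m=0$, because $\|x_i-y(1/2)\|\le3a/2$ for $i=-1,0$. So assume $Kd_*\le1/4$. Let $m\ge1$ be the last index with $s_m\ge\max\{Kd_*,a^2\}$. Then $m=O(\log(1/a))$. Put $\varepsilon_n=\varepsilon(s_n)$.

Both terms of $x_*=x_1+G(x_*)$ have norm at most $(1+a^2)/4$, and $\|x_*\|^2=(1/2-d_*)^2-\beta$. The parallelogram law gives $\|2x_1-x_*\|^2=O(a+d_*)$. Hence $x_i=\ell(s_i)+O(\varepsilon_1)$ for $i=0,1$.

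For a large absolute constant $C_1$, define

$$\theta_1=C_1\varepsilon_1,\qquad\theta_{n+1}=\theta_n+C_1(\theta_n^2+\varepsilon_{n+1}).$$

By Lemma 5, $\|x_n-\ell(s_n)\|\le\theta_ns_n$ as long as these numbers are small. The sums $\Sigma_n=\varepsilon_1+\dots+\varepsilon_n$ satisfy

$$\Sigma_n=O\big(n\sqrt a+\sqrt{d_*/s_n}\big),\qquad\sum_{n\le m}\Sigma_n=O\big(m^2\sqrt a+K^{-1/2}\big)=O(K^{-1/2}).$$

Since $\theta_n=C_1\Sigma_n+C_1\sum_{i<n}\theta_i^2$, induction gives $\theta_n\le2C_1\Sigma_n$ for $n\le m$. Therefore

$$x_n=\ell(s_n)+O(K^{-1/2}s_n),\qquad0\le n\le m. \tag{19}$$

If $Kd_*\ge a^2$, then $Kd_*\le s_m<2Kd_*$. Now (17), (19) and Lemma 6 give convergence. By (16), this settles case (a).

*Step 2: the structure of a quadratic operator near $x_*$.* There remains case (b) with $Kd_*<a^2\le s_m<2a^2$. Here $\|j\|=1$ and $m\ge3$. The number of further steps is not bounded in terms of $a$, so the term $O(\theta^2)$ in Lemma 5 must be removed.

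Let $M=F'(x_*)=I-B(2x_*,\cdot)$ and $e_n=x_*-x_n$. Then $\langle Mv,v\rangle\ge0$ for all $v$, and $F(x_*-e)=-Me-B(e,e)$. Method (2) becomes

$$-Me_{n+1}=B(e_{n+1},e_n+e_{n-1})-B(e_n,e_{n-1}). \tag{20}$$

We claim that for all $v,w$,

$$\big|\langle B(v,w),v\rangle-\|v\|^2\langle j,w\rangle\big|\le2\langle Mv,v\rangle^{1/2}\|v\|\,\|w\|. \tag{21}$$

Let $\|v\|=1$ and $\mu=\langle Mv,v\rangle$. Let $g$ represent the functional $w\mapsto\langle B(v,w),v\rangle$. Then $\|g\|\le1$ and $\langle g,2x_*\rangle=1-\mu$. If $\mu\le1$, it follows that $\langle g,j\rangle\ge1-\mu$, so $\|g-j\|^2\le2\mu$. If $\mu>1$, use $\|g-j\|\le2$. This proves (21).

Now let $u,v,w$ have norms $O(1)$, and let $Mu,Mv,Mw$ have norms $O(r)$. Polarizing (21) gives

$$\langle B(u,v),w\rangle+\langle B(w,v),u\rangle=2\langle u,w\rangle\langle j,v\rangle+O(\sqrt r).$$

Add the same identity with $u,v$ exchanged, and subtract it with $v,w$ exchanged. Since $B$ is symmetric,

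$$\langle B(u,v),w\rangle=\langle u,w\rangle\langle j,v\rangle+\langle v,w\rangle\langle j,u\rangle-\langle u,v\rangle\langle j,w\rangle+O(\sqrt r). \tag{22}$$

Put $\sigma_0=\sqrt K\,d_*$ if $d_*>0$. If $d_*=0$, take any $\sigma_0\in(0,a^2/\sqrt K)$. Let $k$ be the multiple of $x_*-y(\sigma_0)$ with $\langle j,k\rangle=1$. Lemma 3 and the formula for $F(x_*-e)$ give

$$\|k-j\|=O(K^{-1/4}),\qquad\|Mk\|=O(\sigma_0).$$

Write

$$e_n=r_n(k+\alpha_n),\qquad r_n=\langle j,e_n\rangle,\qquad\alpha_n\perp j.$$

*Step 3: a nearly invariant cone.* Consider the statement

$$r_i>0,\quad\|\alpha_i\|\le K^{-1/10}\quad(0\le i\le n),\qquad\tfrac54\le r_{i-1}/r_i\le3\quad(1\le i\le n). \tag{23}$$

By (19) it holds for $n=m$, even with $\|\alpha_i\|=O(K^{-1/4})$. We show by induction that it passes from $n\ge m$ to $n+1$ whenever $r_n\ge\sqrt K\sigma_0$.

Write $r_-,r,r_+$ and $\alpha_-,\alpha,\alpha_+$ for the terms with indices $n-1,n,n+1$. Lemma 5, with $s=r$ and $s_-=r_-$, shows that $x_{n+1}$ exists and

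$$e_{n+1}=\frac{rr_-}{r+r_-}\big(j+O(K^{-1/10})\big).$$

Since $1+r/r_-\in[4/3,9/5]$, the ratio bound in (23) persists. Also $\|\alpha_+\|=O(K^{-1/10})$, and it remains to improve this estimate.

By (20), $\|Me_i\|=O(r^2)$ for $i=n-1,n,n+1$. So (22) applies to $k,\alpha_-,\alpha,\alpha_+$ and their sums. For $\xi,\xi'\in\{\alpha_-,\alpha,\alpha_+\}$ it gives, up to $O(\sqrt r)$,

$$\langle B(k+\xi,k+\xi'),k\rangle=\|k\|^2-\langle\xi,\xi'\rangle,\qquad\langle B(k+\xi,k+\xi'),\alpha_+\rangle=\langle2k+\xi+\xi',\alpha_+\rangle. \tag{24}$$

Put $\delta_n=\sqrt r+\sqrt{\sigma_0/r}$. The Cauchy–Schwarz inequality for the symmetric part of $M$ gives

$$|\langle Me_{n+1},k\rangle|\le2\big(\langle Me_{n+1},e_{n+1}\rangle\langle Mk,k\rangle\big)^{1/2}+|\langle Mk,e_{n+1}\rangle|=O(\delta_nr^2).$$

Since $\langle M\alpha_+,\alpha_+\rangle\ge0$, we also have

$$-\langle Me_{n+1},\alpha_+\rangle\le-r_+\langle Mk,\alpha_+\rangle=O(\delta_nr^2).$$

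Introduce

$$u=\alpha_+-\alpha,\qquad u_-=\alpha_+-\alpha_-,\qquad\varrho=r_+(r+r_-)-rr_-,$$

$$P=r(r_--r_+),\qquad P_-=r_-(r-r_+),\qquad Z=\langle Pu+P_-u_-,\alpha_+\rangle.$$

Take the inner products of (20) with $k$ and with $\alpha_+$. By (24) and the last two estimates,

$$\varrho\,(\|k\|^2-\|\alpha_+\|^2)-Z+rr_-\langle u,u_-\rangle=O(\delta_nr^2),$$

$$2\varrho\,\langle k+\alpha_+,\alpha_+\rangle+Z\le O(\delta_nr^2).$$

Eliminating $\varrho$ gives

$$(1+\chi)Z\le\chi\,rr_-\langle u,u_-\rangle+O(\delta_nr^2),\qquad\chi=\frac{2\langle k+\alpha_+,\alpha_+\rangle}{\|k\|^2-\|\alpha_+\|^2}=O(K^{-1/10}).$$

On the other hand,

$$2Z=P\big(\|\alpha_+\|^2-\|\alpha\|^2+\|u\|^2\big)+P_-\big(\|\alpha_+\|^2-\|\alpha_-\|^2+\|u_-\|^2\big).$$

Both $P$ and $P_-$ are at least $r^2/5$. Since $\chi$ is small, the sum $P\|u\|^2+P_-\|u_-\|^2$ absorbs the term containing $\langle u,u_-\rangle$. We conclude that

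$$\|\alpha_{n+1}\|^2\le\max\{\|\alpha_n\|^2,\|\alpha_{n-1}\|^2\}+O(\delta_n). \tag{25}$$

The numbers $r_m,\dots,r_n$ decrease geometrically, with $r_m=O(a^2)$ and $r_n\ge\sqrt K\sigma_0$. Hence $\delta_m+\dots+\delta_n=O(a+K^{-1/4})$. Summing (25) gives $\|\alpha_{n+1}\|^2=O(K^{-1/4})$, which is at most $K^{-1/5}$ for large $K$. This completes the induction.

*Step 4: conclusion.* Statement (23) holds up to the first index $N\ge m$ with $r_N<\sqrt K\sigma_0$.

If $d_*>0$, then $Kd_*/3\le r_N<Kd_*$. By (17) and (23), $x_i=y(r_i)+O(K^{-1/10}r_i)$ for $i=N-1,N$. So Lemma 6 gives convergence.

If $d_*=0$, then $\sigma_0$ can be arbitrarily small, and the numbers $r_n$ do not depend on it. Hence all iterates exist, $r_n$ tends to zero geometrically, and $\|e_n\|\le2r_n$. □

**Corollary 1.** *Let $X$ be a real Hilbert space.*

*(a) Let $\dim X\ge3$, let $x_{-1},x_0,x_1$ be distinct, and let $0<pa\le\gamma$. Method (2) converges for every operator satisfying (C) and (Q) with these data if and only if (5) holds.*

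*(b) Let $\dim X\ge4$. The coefficient $\gamma^{-2}$ in Theorem 4(a) cannot be replaced by a number below $1/4$, however small $pa$ is required to be. In particular, the exponent $4$ is optimal.*

**Proof.** Part (a) combines Theorems 4(b) and 3(b). Part (b) follows from Theorem 3(a) and (13). □

## 6. Numerical Examples

**Example 1.** *Take $F(x)=x^3-9x+3$, as in Example 1 of [1], but with $x_{-1}=0$ and $x_0=1$.*

Here $A_0=-8$, $x_1=3/8$, $a=1$, $b=3/8$ and $c=5/8$. Any constant in $(c_2)$ satisfies $p\ge|F''(1)|/16=3/8$. So (3) requires $c\le25/96$, and it fails for both orders of the starting points.

On $\Omega=(-16/15,16/15)$ we may take $p=0.4$. Then $\sqrt{pb}+\sqrt{pc}\approx0.887$ and $t_*\approx0.1772$, so Theorem 1(a) applies. Table 1 compares the errors with their bounds.

Table 1. Errors and the estimates (9).

| $n$ | $\lvert x_n-x_*\rvert$ | $t_*-t_n$ |
|---|---|---|
| 1 | $3.74\times10^{-2}$ | $1.77\times10^{-1}$ |
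| 2 | $5.67\times10^{-3}$ | $6.69\times10^{-2}$ |
| 3 | $2.57\times10^{-5}$ | $8.53\times10^{-3}$ |
| 4 | $1.69\times10^{-8}$ | $4.67\times10^{-4}$ |

**Example 2.** *Let $X$ be a Hilbert space of dimension at least two, and let $x_1$ be equidistant from the starting points.*

Table 2 gives the largest value of $p\|x_1-\bar x\|$ allowed by each condition. A dash means that no such $x_1$ is allowed. The last two columns are the solvability thresholds of Section 4.

Table 2. Half-widths of the four domains.

| $pa$ | Classical (3) | Banach (4) | Hilbert (10) | Hilbert with (Q), (5) |
|---|---|---|---|---|
| 0.10 | 0.19623 | 0.24495 | 0.24749 | 0.24750 |
| 0.25 | 0.06442 | 0.21651 | 0.23412 | 0.23438 |
| 0.50 | – | 0 | 0.18301 | 0.18750 |
| 0.80 | – | – | 0.05000 | 0.09000 |

## 7. Conclusions

The distance from the first iterate to the older starting point costs nothing to compute, and it enlarges the classical convergence domain. For symmetric divided differences in Banach spaces, the enlargement ends exactly at (4).

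In infinite-dimensional Hilbert space, the exact solvability domain is (10), or the ellipsoid (5) under (Q), for every $pa<1$. For $pa\le\gamma$, the Secant method converges under (5) with a margin of the optimal order $p^4a^4$. Under (Q), it converges on the whole closed ellipsoid.

We have not computed $\gamma$, and the proof would give a very small value. We also leave open the best coefficient of $p^4a^4$, and whether Corollary 1(a) holds for all $pa<1$.
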